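# A reflection proof of the saddle-point theorem for remote estimation against a jammer without channel sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Vasconcelos found a saddle-point equilibrium for the remote estimation game between a sensor-estimator pair and a jammer that cannot sense the channel, when the source has a positive, symmetric and unimodal density with finite variance. Their proof uses the Hardy–Littlewood rearrangement inequality and differentiates an optimized cost. We give a short, self-contained proof that needs neither. The jammer's inequality is read off an affine function, and the coordinator's follows from one change of variables. We also treat the zero-cost cases in which the original equation for the jamming probability has no solution.

## I. Introduction

A sensor that reports over a wireless link must weigh estimation accuracy against the price of a transmission. A jammer that attacks the link must weigh the damage it causes against the price of an attack. Zhang and Vasconcelos [1] model this conflict as a zero-sum game between the jammer and a *coordinator*, who chooses both the transmission and the estimation policy.

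Their main result [1, Theorem 3] concerns a jammer that cannot sense the channel and a source with a symmetric and unimodal density. It gives a saddle point in which the sensor uses a symmetric threshold and the receiver outputs the mean whenever no packet arrives. The difficulty is that the coordinator's problem is not convex: moving the receiver's estimate and the sensor's silent region together might conceivably lower the cost. We rule this out by pairing each observation with its mirror image about the midpoint between the mean and the competing estimate.

### A. Related literature

The proof in [1] solves three optimization problems in turn. It finds the best transmission policy, then the best estimator by means of the Hardy–Littlewood inequality, and then the best jamming probability by differentiating an integral with moving limits. The same authors returned to the game in [2], for scalar and vector Gaussian sources. Their scalar proof there replaces rearrangements by differentiation of the Gaussian density and a three-case sign analysis. It keeps the differentiation in the jamming probability, and adds the observation that the cost is affine in that probability once the coordinator's policies are fixed [2, Lemma 1]. We reuse this observation and the pointwise minimization of [1, Proposition 1], and derive both below.

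It is classical that the center of a symmetric unimodal density minimizes the expectation of any loss that grows with the absolute error. This follows from the theorem of Anderson [3]. In remote estimation without a jammer, symmetric thresholds were shown to be optimal through majorization by Lipsa and Martins [4] and by Chakravorty and Mahajan [5], who state the classical fact as their Property 1. Molin and Hirche [6] gave another proof through a Lyapunov analysis of alternating best responses, which also compares mirror-image points.

Our device is likewise old. Pairing a point with its reflection is the idea behind polarization (see Burchard [7]), and a product of two differences of equal sign appears in the usual proof of Chebyshev's inequality for similarly ordered functions [8]. The contribution here is to reduce the whole equilibrium theorem to one such identity. No result of [1]–[8] is invoked in the proofs.

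### B. Contributions

- We prove [1, Theorem 3] for the same class of densities by checking the two saddle-point inequalities directly. The proof uses no rearrangements, level-set decompositions or derivatives.
- The statement in [1] allows zero costs, but its equation for the jamming probability may then have no solution. We give an equilibrium in those cases.
- We show that the proof carries over to vector sources of finite variance whose density is positive, and is symmetric and unimodal in each coordinate of some orthonormal basis.

## II. System model

We use the model and notation of [1]. The source $X$ has a density $f>0$ on $\mathbb R$ that is symmetric and unimodal about $\mathbf E[X]=0$, that is,

$$
|x|\le |y| \implies f(x)\ge f(y). \tag{1}
$$

Its variance $\sigma^2$ is finite. This is implicit in [1], since otherwise the integrals that specify the equilibrium diverge. Continuity of $f$, which [1] assumes, is not needed.

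Given $X=x$, the sensor transmits ($U=1$) with probability $\gamma(x)$, where $\gamma:\mathbb R\to[0,1]$ is measurable. Independently of $(X,U)$, the jammer blocks the channel ($J=1$) with probability $\varphi\in[0,1]$. An estimation policy $\eta$ is specified by two real numbers $\hat x_0,\hat x_1$, and produces

$$
\hat X=\begin{cases}
X & \text{if } J=0,\ U=1 \quad(\text{packet received}),\\
\hat x_0 & \text{if } J=0,\ U=0 \quad(\text{channel idle}),\\
\hat x_1 & \text{if } J=1 \quad(\text{channel blocked}).
\end{cases}
$$

For costs $c,d\ge0$, the coordinator minimizes and the jammer maximizes

$$
\mathcal J\big((\gamma,\eta),\varphi\big)=\mathbf E\big[(X-\hat X)^2\big]+c\,\mathbf P(U=1)-d\,\mathbf P(J=1).
$$

By the independence of $J$ and the identity $\mathbf E[(X-\hat x_1)^2]=\sigma^2+\hat x_1^2$, this equals

$$
\mathcal J\big((\gamma,\eta),\varphi\big)=\mathbf E\Big[\big(1-\gamma(X)\big)(1-\varphi)(X-\hat x_0)^2+\gamma(X)\,c\Big]+\varphi\,\big(\sigma^2+\hat x_1^2-d\big). \tag{2}
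$$

## III. Jamming without channel sensing

A triple $(\gamma^\star,\eta^\star,\varphi^\star)$ is a *saddle point* if, for all $\gamma,\eta,\varphi$,

$$
\mathcal J\big((\gamma^\star,\eta^\star),\varphi\big)\le \mathcal J\big((\gamma^\star,\eta^\star),\varphi^\star\big)\le \mathcal J\big((\gamma,\eta),\varphi^\star\big). \tag{3}
$$

For $t\ge 0$, let

$$
M(t)=\mathbf E\big[X^2\,\mathbf 1(|X|>t)\big]=2\int_t^\infty x^2f(x)\,\mathrm dx .
$$

Since $f>0$ and $\sigma^2<\infty$, the function $M$ is continuous and strictly decreasing from $M(0)=\sigma^2$ to $M(\infty)=0$.

**Theorem 1 (Saddle-point equilibria [1, Theorem 3]).** *Let $f$ be a positive density with finite variance that satisfies (1), and let $c,d\ge0$.*

1. *If $M(\sqrt c)<d$, let $\varphi^\star=0$.*
2. *If $M(\sqrt c)\ge d$, let $\varphi^\star$ be any solution in $[0,1)$ of*
$$
M\Big(\sqrt{c/(1-\varphi)}\Big)=d. \tag{4}
$$
*For $c,d>0$ there is exactly one. (Proposition 1 covers the zero-cost cases in which there is none.)*

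*Let $\gamma^\star(x)=\mathbf 1\big((1-\varphi^\star)x^2>c\big)$, and let $\eta^\star$ be the estimator with $\hat x_0=\hat x_1=0$. Then $(\gamma^\star,\eta^\star,\varphi^\star)$ is a saddle point.*

*Proof.* For $c>0$, the left side of (4) decreases continuously and strictly from $M(\sqrt c)$ toward $0$ as $\varphi$ runs over $[0,1)$. It therefore takes each value $d\in(0,M(\sqrt c)]$ exactly once.

*Jammer.* At $(\gamma^\star,\eta^\star)$, the cost (2) is affine in $\varphi$, with slope

$$
\mathbf E\big[\gamma^\star(X)X^2\big]-d=M\Big(\sqrt{c/(1-\varphi^\star)}\Big)-d .
$$

The slope is negative in Case 1, where $\varphi^\star=0$, and zero in Case 2. This gives the left inequality in (3).

*Coordinator.* Fix any $(\gamma,\eta)$, and put $a=\hat x_0$ and $\ell(x)=\min\{(1-\varphi^\star)x^2,\,c\}$. At $\varphi=\varphi^\star$, the bracket in (2) is a weighted average of $(1-\varphi^\star)(a-X)^2$ and $c$, so it is at least $\ell(a-X)$. For $(\gamma^\star,\eta^\star)$ it equals $\ell(X)$. Dropping the term $\varphi^\star\hat x_1^2\ge0$, we get

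$$
\mathcal J\big((\gamma,\eta),\varphi^\star\big)-\mathcal J\big((\gamma^\star,\eta^\star),\varphi^\star\big)\ \ge\ \Delta\overset{\text{def}}{=}\int_{\mathbb R}\big[\ell(a-x)-\ell(x)\big]f(x)\,\mathrm dx .
$$

The integral converges because $\ell$ is bounded. Substitute $x\mapsto a-x$ in it, and add the two expressions for $\Delta$:

$$
2\Delta=\int_{\mathbb R}\big[\ell(a-x)-\ell(x)\big]\,\big[f(x)-f(a-x)\big]\,\mathrm dx. \tag{5}
$$

Now $\ell$ is a nondecreasing function of $|x|$, and $f$ is a nonincreasing one. So both factors are nonnegative where $|x|\le|a-x|$, and both are nonpositive elsewhere. Hence $\Delta\ge0$, which gives the right inequality in (3). ∎

**Remark 1.** Identity (5) replaces the rearrangement argument of [1, Theorem 1] and the Gaussian computation of [2, Theorem 1]. It also bypasses the route through Anderson's inequality, in which one proves that centered intervals carry the most mass, writes $\ell$ as an integral over its level sets, and exchanges the order of integration. The optimization in Theorem 2 of both [1] and [2] is not needed at all, because the threshold in (3) stays fixed when the jammer deviates.

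It remains to consider Case 2 when a cost vanishes. If $c=0$ and $d=\sigma^2$, every $\varphi\in[0,1)$ solves (4), and Theorem 1 applies to each. If $d=0$, or if $c=0$ and $d<\sigma^2$, then (4) has no solution, so the strategy named in [1] is undefined. In these cases there is an equilibrium in which the jammer always blocks.

**Proposition 1 (Zero costs).** *Let $f$ be as in Theorem 1. Suppose that $d=0$, or that $c=0$ and $d<\sigma^2$. Let $t\in(0,\infty]$ satisfy $M(t)=d$. Then $\gamma^\star(x)=\mathbf 1(|x|>t)$, the estimator $\eta^\star$ of Theorem 1, and $\varphi^\star=1$ form a saddle point.*

*Proof.* At $(\gamma^\star,\eta^\star)$, the slope of (2) in $\varphi$ is $M(t)-d=0$. At $\varphi=1$, the cost (2) is

$$
c\,\mathbf E[\gamma(X)]+\sigma^2+\hat x_1^2-d\ \ge\ \sigma^2-d.
$$

Equality holds at $(\gamma^\star,\eta^\star)$, because either $c=0$, or $d=0$ and $\gamma^\star\equiv0$. ∎

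**Example 1.** For the Laplace density $f(x)=\tfrac12e^{-|x|}$, we have $M(t)=(t^2+2t+2)e^{-t}$. Take $c=1$ and $d=10e^{-2}=M(2)$. Since $M(1)>d$, Case 2 applies, and (4) gives $\varphi^\star=3/4$. The sensor transmits exactly when $|X|>2$.

## IV. Vector observations

Let $X,\hat x_0,\hat x_1$ now take values in $\mathbb R^m$. Read every square as a squared Euclidean norm, and set $M(t)=\mathbf E\big[\|X\|^2\,\mathbf 1(\|X\|>t)\big]$.

**Proposition 2.** *Suppose that $f>0$ and $\mathbf E\|X\|^2<\infty$. Suppose also that, in some orthonormal basis, $f$ satisfies (1) in each coordinate when the others are held fixed. Then Theorem 1 and Proposition 1 hold for $X$.*

*Proof.* The density is even, so $\mathbf E[X]=0$ and (2) holds. The function $M$ is still continuous and strictly decreasing to $0$. The only step to recheck is therefore $\mathbf E[\ell(a-X)]\ge\mathbf E[\ell(X)]$.

Work in the given basis, and fix all coordinates of $x$ except $x_i$. The function $\ell$ is bounded and nondecreasing in the absolute value of its $i$th argument. The function $f$ is nonincreasing in $|x_i|$, and is integrable in $x_i$ for almost every choice of the other coordinates. These are the only properties used to obtain (5) and its sign.

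Apply (5) in the variable $x_i$ and integrate over the other coordinates. This shows that replacing $a_i$ by $0$ does not increase $\mathbf E[\ell(a-X)]$. Doing so for $i=1,\dots,m$ gives $\mathbf E[\ell(a-X)]\ge \mathbf E[\ell(-X)]=\mathbf E[\ell(X)]$. ∎

Every centered Gaussian density satisfies the hypothesis in an eigenbasis of its covariance matrix. Proposition 2 thus also covers, after centering, the point-to-point game without channel sensing for the multivariate Gaussian sources of [2].

## V. Conclusions and future work

For a jammer without channel sensing and a source as in Section II, the saddle point of [1] follows from the slope of an affine function and the sign of the integrand in (5). The argument relies on the blocked-channel term of (2) being independent of the transmission policy. This fails for the reactive jammer of [1], about which we make no claim. It would be interesting to know whether a similar pairing gives useful bounds in that game.
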